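# Evaluating robust quasi-concave choice functions in subquadratic time in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust choice function (RCF) gives each random prospect the lowest score compatible with what is known about a decision maker. For monotone, quasi-concave, Lipschitz choice functions and $O(J)$ comparisons among $J$ prospects, Wu, Haskell, Huang and Xu construct the RCF from $O(J^2)$ linear programs. We show that the whole construction takes subquadratic time when the dimension $d$ of the prospects (scenarios times attributes) is fixed. Our main algorithm is exact. It uses an expected $\tilde O(J^{2-\gamma_d})$ arithmetic operations, where $\gamma_d=1/((2d+1)(d+1)^2)$, whatever the precision of the data. For fixed $d\ge2$ and $\delta>0$, a second algorithm attains uniform error $\varepsilon$ in $O(J^{2-2/(\lfloor d/2\rfloor+1)+\delta})$ operations, times a factor polylogarithmic in the ratio of the data range to $\varepsilon$. Both results extend to law invariant choice functions on equally likely scenarios. Under the Strong Exponential Time Hypothesis, no word RAM algorithm achieves a fixed saving in the exponent in all dimensions, if its dependence on $d$ is at most exponential and its dependence on the number of input and accuracy bits is polynomial.

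**Key words:** preference robust optimization, quasi-concave choice functions, linear programming in fixed dimension, range searching

## 1 Introduction

A decision maker (DM) who answers a questionnaire reveals only part of their preferences. Preference robust optimization (PRO) scores each prospect by the least favorable choice function consistent with the answers. Wu et al. (2022) develop this approach for monotone, quasi-concave, Lipschitz choice functions of multi-attribute prospects.

The expensive step in their method is the *value problem*, which asks for the robust choice function (RCF) at the $J$ prospects of the questionnaire. Their main algorithmic result, Theorem 3.4, solves this non-convex problem with $O(J^2)$ linear programs (LPs) of $O(J)$ constraints each. In fixed dimension this takes $O(J^3)$ arithmetic operations.

Reducing the number of LPs has a limit: solving even one such LP per prospect from scratch takes quadratic time. In this paper we go below quadratic time in every fixed dimension, while keeping the solution exact.

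### 1.1 Motivating example

**Example 1.1** (Chained comparisons). Take two scenarios, one attribute and Lipschitz modulus one, and give $(0,0)$ the score zero. The DM prefers $W_1=(-5,1)$ to $Y_1=(-1,-1)$, and $W_2=(0,-6)$ to $Y_2=(-4,-1)$.

Lipschitz continuity gives $Y_1$ a score of at least $-1$, and the first answer passes this bound to $W_1$. Then both $(-6,0)$ and $(-2,-2)$ score at least $-2$. By quasi-concavity, so does their midpoint $Y_2$, and the second answer passes this bound to $W_2$. Without the first answer, the robust score of $W_2$ would be $-4$.

Thus each value can alter the LP of every remaining prospect, and such chains can have length proportional to $J$. A subquadratic algorithm must follow them without examining most pairs of prospects.

### 1.2 Contributions

Let $d$ be the fixed dimension of the prospects. The table counts all arithmetic operations, including those spent inside LPs.

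| Method | Output | Operations |
|---|---|---|
| Wu et al. (2022), Theorem 3.4 | exact | $O(J^3)$ |
| Theorem 3.1 | exact | $\tilde O\big(J^{2-1/((2d+1)(d+1)^2)}\big)$, expected |
| Theorem 4.1, $d\ge2$ | error $\varepsilon$ | $O\big(J^{2-2/(\lfloor d/2\rfloor+1)+\delta}\log^{O(1)}(2CR/\varepsilon)\big)$ |

Here $C$ is the Lipschitz modulus, $R$ is the radius of the data, and $\delta>0$ is any constant.

Theorem 3.1 is the main result. It holds for arbitrary real data, with no assumption on precision or general position. Its central step is a prune-and-search procedure that runs while new constraints are still arriving, so that the work done for a prospect stays valid as its LP changes.

Theorem 4.1 has exponent $1+\delta$ for $d=2,3$ and $4/3+\delta$ for $d=4,5$. Corollary 5.1 extends both theorems to the law invariant case with equally likely scenarios. Theorem 6.1 embeds the bichromatic closest pair problem in the value problem using one extra dimension, which gives a conditional lower bound when $d$ grows.

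### 1.3 Literature review

#### 1.3.1 PRO models

Armbruster and Delage (2015) study PRO for expected utility, and Delage and Li (2018) for convex risk measures. Haskell et al. (2018) treat quasi-concave choice functions by mixed-integer programming. The closest work to ours is Wu et al. (2022). We take from it the idea of fixing values in decreasing order, which resembles Knuth's (1977) extension of Dijkstra's algorithm, and the polyhedral description of the RCF. Wu et al. (2025) study the subsequent optimization step. We know of no published bound for the value problem below $O(J^2)$ LPs.

#### 1.3.2 Algorithms in fixed dimension

Our exact method draws on the recursion on dimension of Megiddo (1984) and on random sampling (Clarkson, 1987, 1995; Haussler and Welzl, 1987). Chan (1998) maintains a single three-dimensional LP under insertions. Chan (2003) combines blocks of updates with range searching to maintain other geometric optima, and we use the same broad strategy.

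Our approximate method uses the center of gravity method (Levin, 1965; Newman, 1965) as an online procedure, in the spirit of Maass and Turán (1994). Its exponent is the one that Matoušek (1993) obtains for $J$ LPs whose common constraints are all given in advance. In the value problem, the constraints depend on earlier answers.

#### 1.3.3 Conditional lower bounds

Chen (2018) shows that, under the Strong Exponential Time Hypothesis (SETH), bichromatic closest pair needs nearly quadratic time in a very slowly growing dimension. Saha et al. (2026) extend this to every efficiently constructible superconstant dimension. We use only Chen's theorem, together with the classical lifting to a paraboloid.

### 1.4 Organization

Section 2 presents the model and a correctness criterion shared by both algorithms. Sections 3 and 4 give the exact and approximate algorithms. Section 5 treats law invariance, Section 6 discusses the dimension, and Section 7 concludes. Appendix A states the published tools that we use, and the other appendices contain the proofs.

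## 2 Preference robust choice model

**Notation.** Write $[J]=\{1,\dots,J\}$, let $\mathbf 1$ be the all-ones vector, and let $\Lambda=\{s\in\mathbb R^d_{\ge0}:\langle s,\mathbf 1\rangle=1\}$. Except in Section 6, the dimension $d$ is fixed and *time* means the expected number of operations on a real RAM. Randomness affects only the running time. Constants may depend on $d$ and $\delta$, and $\tilde O$ hides powers of $\log J$.

### 2.1 Robust choice functions

A prospect with $N$ attributes on $T$ scenarios is a vector in $\mathbb R^d$, where $d=TN$. The data are prospects $\theta_1,\dots,\theta_J$ and a set $\mathcal E\subset[J]\times[J]$ of $O(J)$ comparisons. This covers the setting of Wu et al. (2022), where $J=2|\mathcal E|+1$.

**Definition 2.1.** The ambiguity set $\mathcal R(\mathcal E)$ consists of the non-decreasing, quasi-concave functions $\phi:\mathbb R^d\to\mathbb R$ that are $C$-Lipschitz for $\|\cdot\|_\infty$ and satisfy
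$$\phi(\theta_1)=0,\qquad \phi(\theta_i)\ge\phi(\theta_k)\quad\text{for all }(i,k)\in\mathcal E .$$
The RCF is $\psi=\inf_{\phi\in\mathcal R(\mathcal E)}\phi$. The *value problem* is to compute $v_i^*=\psi(\theta_i)$ for all $i\in[J]$.

By Theorem 3.3 of Wu et al. (2022), $v^*$ is the solution of their Problem $\mathcal P$. Put $R=\max_i\|\theta_i-\theta_1\|_\infty$. The case $R=0$ is trivial, so we assume $R>0$. After scaling and translation, we take $C=1$ and $\theta_1=0$ in the algorithms.

### 2.2 Sweeps

We lower a level $t$ from zero and *settle* the prospects one at a time, starting with prospect 1 at level zero. A prospect receives the current level as its value. Let $i_k$ be the $k$th settled prospect and $u_k$ its value.

Put $Z=\Lambda\times[0,2R]$, regarded as a polytope in $\mathbb R^d$ by dropping $s_d$. For $z=(s,\beta)$, write $\ell_X(z)=\beta+\langle s,X\rangle$ and $\ell_i=\ell_{\theta_i}$. Settling $i_k$ creates the *constraint* $\ell_{i_k}(z)\ge u_k$. Let $H_j$ be the set of $z\in Z$ that satisfy the first $j$ constraints, and define
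$$g_j(X):=\min_{z\in H_j}\ell_X(z)=\min_{s\in\Lambda}\max_{k\le j}\{u_k+\langle s,X-\theta_{i_k}\rangle\}.\tag{1}$$
The equality holds because $\max_{k\le j}\{u_k-\langle s,\theta_{i_k}\rangle\}\in[0,R]$. We write $H$ and $g$ for the current $H_j$ and $g_j$.

An unsettled prospect is either *active*, as it is initially, or *ready*.

**Definition 2.2.** For $\eta\ge0$, an *$\eta$-sweep* settles all prospects under the following rules.

- **(R1)** When $k$ is settled, every unsettled $i$ with $(i,k)\in\mathcal E$ becomes ready.
- **(R2)** Otherwise, an active $i$ may be declared ready only if $g(\theta_i)\ge t-\eta$. After prospect 1, only ready prospects are settled.
- **(R3)** The level may be lowered to $t'$ only if no prospect is ready and $g(\theta_i)\le t'$ for every active $i$.

**Proposition 2.3.** *For any $\eta$-sweep, the function*
$$\hat\psi(X):=\max_{j\in[J]}\min\{u_j,g_j(X)\}\tag{2}$$
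*belongs to $\mathcal R(\mathcal E)$. It satisfies $\hat\psi(\theta_{i_j})=u_j$ for all $j$, and $\psi\le\hat\psi\le\psi+(J-1)\eta$ on $\mathbb R^d$.*

For $\eta=0$, this restates the sorting principle and acceptance set formula of Wu et al. (2022). In (2), $u_j$ is non-increasing and $g_j(X)$ is non-decreasing in $j$. As in their Theorem 3.6, binary search therefore evaluates $\hat\psi(X)$ with $O(\log J)$ LPs, in time $O(J\log J)$. It remains to carry out a sweep quickly.

## 3 Evaluating the robust choice function exactly

**Theorem 3.1.** *Fix $d\ge1$ and put $\gamma_d=1/((2d+1)(d+1)^2)$. For arbitrary real data, the value problem can be solved exactly in an expected $\tilde O(J^{2-\gamma_d})$ operations on a real RAM.*

### 3.1 Outline of proof of Theorem 3.1

For an active prospect $i$, let
$$S_i=\{z\in H:\ell_i(z)<t\}.$$
This convex set shrinks during the sweep, and it is empty exactly when $g(\theta_i)\ge t$. For a closed simplex $\Delta\subset Z$ of any dimension, define its *key*
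$$f_i(\Delta)=\min\{\ell_i(z):z\in\Delta\cap H\},\qquad \min\emptyset=+\infty .$$
Then $g(\theta_i)\le f_i(\Delta)$, and $S_i$ meets $\Delta$ exactly when $f_i(\Delta)<t$.

We group the constraints, in order of creation, into *blocks* of size $b\le J$. Let $n$ be the current number of complete blocks, and call the remaining constraints the *tail*. Each active prospect holds a simplex, its *witness*, all of whose points satisfy the complete blocks.

There are two savings. First, a prospect needs only $\tilde O(J/b)$ witnesses during the whole sweep. Second, the key of a witness depends only on the short tail, so range searching can find the largest keys without inspecting every witness.

### 3.2 Operations on blocks

A simplex is *$c$-clean* if all its points satisfy the constraints in blocks $1,\dots,c$. A constraint *crosses* a simplex if $\ell_{i_k}-u_k$ takes both a positive and a negative value on it.

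**Lemma 3.2.** *With total preprocessing time $O(Jb^{d(d+1)+1})$ over the sweep, the following operations are available for any $c$-clean simplex $\Delta\subset Z$, where $c\le n$.*

*(i) Compute $f_i(\Delta)$ in time $\tilde O((n-c+1)\sqrt b)$.*

*(ii) Given $c<c'\le n$, count the constraints in blocks $c+1,\dots,c'$ that cross $\Delta$, and split $\Delta$ into $O(1)$ pieces, each crossed by at most half of them. The pieces are simplices of the same dimension as $\Delta$, with disjoint relative interiors. This takes time $\tilde O(c'-c)$.*

### 3.3 Following one prospect

Algorithm 1 runs until $S_i$ no longer meets a given simplex. It splits the simplex and follows $S_i$ on each facet of each piece. Once $S_i$ has left all these facets, convexity confines it to a single piece for the rest of the sweep.

**Algorithm 1:** $\mathrm{Follow}_i(\Delta,c)$, for a $c$-clean simplex $\Delta$. A point has no facets.

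```
 1  while f_i(Δ) < t do
 2     if c = n then post Δ as the witness of i, and pause
 3     else
 4        c' := n
 5        repeat
 6           split Δ with respect to blocks c+1, ..., c'
 7           for each facet Δ' of each piece, in turn, do Follow_i(Δ', c)
 8           if some piece has key < t then Δ := that piece else return
 9        until no constraint in blocks c+1, ..., c' crosses Δ
10        c := c'
```

The *process* of prospect $i$ calls $\mathrm{Follow}_i(\Delta,0)$ for each simplex of a fixed triangulation of $Z$, in turn, and then declares $i$ ready. The process and its witness are discarded if $i$ becomes ready through (R1).

The quantities $H$, $t$ and $n$ change only while processes are paused. A process is resumed only when a new block has been completed or its witness has key at least $t$. On resumption it withdraws its witness and runs until it pauses again or ends.

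**Proposition 3.3.** *(i) When the process of $i$ ends, $S_i=\emptyset$. Every witness is $n$-clean when posted.*

*(ii) Each process posts $\tilde O(J/b)$ witnesses and takes time $\tilde O(J/\sqrt b)$ in total.*

### 3.4 A sweep algorithm for the value problem

**Algorithm 2:** Exact sweep.

```
t := 0; settle prospect 1; start the process of every active prospect
while some prospect is unsettled do
   if some prospect is ready then
      settle it; if this completes a block, resume every process
   else
      find a posted witness with the largest key a
      t := min{t, a}; resume the process that posted it
```

Whenever Algorithm 2 looks for the largest key, all posted witnesses are $n$-clean. We order them lexicographically by $(f_i(\Delta),i)$, which breaks ties.

**Lemma 3.4.** *Let $D=(d+1)^2$ and fix $\delta>0$. A sequence of $V\le J^{O(1)}$ postings and withdrawals can be processed in time $\tilde O(VJ^\delta)$. Whenever all posted witnesses are $n$-clean, the $q$ largest can be listed in time $\tilde O(b^dJ^{1-1/D}+q)$.*

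The two main costs are $J^2/\sqrt b$ for the processes and $b^dJ^{2-1/D}$ for range searching. Balancing them gives Theorem 3.1.

## 4 Evaluating the robust choice function to high accuracy

**Theorem 4.1.** *Fix $d\ge2$ and $\delta>0$, and let $0<\varepsilon\le CR$. In*
$$O\big(J^{2-2/(\lfloor d/2\rfloor+1)+\delta}\log^{O(1)}(2CR/\varepsilon)\big)$$
*operations on a real RAM, one can construct $\hat\psi\in\mathcal R(\mathcal E)$, together with its values at $\theta_1,\dots,\theta_J$, such that $\psi\le\hat\psi\le\psi+\varepsilon$ on all of $\mathbb R^d$.*

Here the witnesses are single points. Put $\eta=\varepsilon/(2J)$, and let $M$ be the least integer with
$$(1-1/e)^M<\tfrac12\big(\eta/(4R)\big)^d .$$
Thus $M=O(\log(JR/\varepsilon))$.

Each active prospect $i$ holds a polytope $P_i$, initially $Z$, whose centroid $z_i$ is its witness. The witness is *valid* if it satisfies every constraint strictly and $\ell_i(z_i)\le t-\eta$. For an invalid witness, a *cut* intersects $P_i$ with one of the closed halfspaces responsible: either a constraint, or $\{\ell_i\le t-\eta\}$.

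**Algorithm 3:** Approximate sweep.

```
t := 0; settle prospect 1
while some prospect is unsettled do
   if some active i has an invalid witness then
      cut P_i
      if P_i has been cut M times or has volume 0 then declare i ready
      else recompute z_i
   else if some prospect is ready then settle it
   else t := least multiple of η that is ≥ max{ℓ_i(z_i) : i active}
```

Appendix D shows that this is a $2\eta$-sweep and implements it with $\tilde O(JM)$ operations on halfspace range reporting structures.

## 5 Law invariant case

Suppose that the scenarios are equally likely, as in Assumption 4.1 of Wu et al. (2022). Law invariance then means invariance under the group $\Sigma$ of scenario permutations. Let $\psi_L$ be the infimum of the law invariant members of $\mathcal R(\mathcal E)$.

**Corollary 5.1.** *For fixed $T$ and $N$ and equally likely scenarios, Theorems 3.1 and 4.1 hold with $\psi_L$ in place of $\psi$. In Theorem 4.1, $R$ is replaced by $\max_{i\in[J],\sigma\in\Sigma}\|\sigma(\theta_i)-\theta_1\|_\infty$.*

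## 6 Discussion

### 6.1 Dependence on the dimension

The bichromatic closest pair problem asks for the least Euclidean distance between two finite sets. In this subsection, constants do not depend on the dimension.

**Theorem 6.1.** *Let $U\ge1$ and $0\le r\le kU^2$ be integers, and let $\mathcal A,\mathcal B\subset\{0,\dots,U\}^k$ be nonempty sets of at most $m$ points. In $O(k^2m)$ arithmetic operations, one can construct a value problem with $d=k+1$, $C=1$, $J=O(km)$, and rational coordinates of $O(\log(2kU))$ bits. It contains a prospect $X_y$ for each $y\in\mathcal B$, such that:*

- *$\psi(X_y)=0$ if $\|a-y\|_2^2\le r$ for some $a\in\mathcal A$;*
- *$\psi(X_y)\le-1/(4kU+2)$ otherwise.*

The classical closest pair algorithm of Agarwal et al. (1991) has exponent $2-2/(\lceil k/2\rceil+1)+\delta$. At $k=d-1$, this is exactly the exponent of Theorem 4.1.

**Corollary 6.2.** *Assume SETH, and let $\delta>0$ and a polynomial $p$ be given. No word RAM algorithm computes $v^*$ to within $\varepsilon\in(0,1)$, for all $d$ and all instances with $C=1$ and $L$-bit rational coordinates, in time*
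$$O\big(J^{2-\delta}(L+\log(J/\varepsilon))^{p(d)}\big).$$

For randomized algorithms, SETH is understood in its randomized form.

### 6.2 Limitations

The constants in our upper bounds grow quickly with $d$. We claim no improvement when $d$ is part of the input, and no practical gain in the dimensions tested by Wu et al. (2022). Theorems 3.1 and 4.1 count arithmetic operations, not bit operations. Corollary 6.2 does not show that either exponent is optimal for a given $d$.

## 7 Conclusions

In every fixed dimension, the RCF can be constructed exactly in an expected number of arithmetic operations that is subquadratic in $J$. The same holds under law invariance with equally likely scenarios. For $d\ge2$, allowing error $\varepsilon$ at a polylogarithmic cost increases the saving in the exponent from order $1/d^3$ to order $1/d$. We leave open whether the larger saving is possible for exact computation on arbitrary real data.

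## References

P. K. Agarwal, H. Edelsbrunner, O. Schwarzkopf, and E. Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete Comput. Geom.*, 6:407–422, 1991.

P. K. Agarwal and J. Matoušek. Dynamic half-space range reporting and its applications. *Algorithmica*, 13:325–345, 1995.

P. K. Agarwal, J. Matoušek, and M. Sharir. On range searching with semialgebraic sets II. *SIAM J. Comput.*, 42:2039–2062, 2013.

B. Armbruster and E. Delage. Decision making under uncertainty when preference information is incomplete. *Management Science*, 61:111–128, 2015.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1:301–358, 1980.

T. M. Chan. Deterministic algorithms for 2-d convex programming and 3-d online linear programming. *J. Algorithms*, 27:147–166, 1998.

T. M. Chan. Semi-online maintenance of geometric optima and measures. *SIAM J. Comput.*, 32:700–716, 2003.

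B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 9:145–158, 1993.

L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. arXiv:1802.02325, 2018.

K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 2:195–222, 1987.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

E. Delage and J. Y.-M. Li. Minimizing risk exposure when the choice of a risk measure is ambiguous. *Management Science*, 64(1), 2018.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.

W. B. Haskell, W. Huang, and H. Xu. Preference elicitation and robust optimization with multi-attribute quasi-concave choice functions. arXiv:1805.06632, 2018.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

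D. E. Knuth. A generalization of Dijkstra's algorithm. *Inform. Process. Lett.*, 6:1–5, 1977.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 6:286–290, 1965.

W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. I. MIT Press, 1994.

J. Matoušek. Linear optimization queries. *J. Algorithms*, 14:432–448, 1993.

J. Matoušek and Z. Patáková. Multilevel polynomial partitions and simplified range searching. *Discrete Comput. Geom.*, 54:22–41, 2015.

N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM*, 31:114–127, 1984.

D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 12:395–398, 1965.

B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

J. Wu, W. B. Haskell, W. Huang, and H. Xu. Preference robust optimization with quasi-concave choice functions for multi-attribute prospects. arXiv:2008.13309, version of April 2022. Also circulated as *Efficiently computing the quasiconcave envelope with incomplete information*.

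J. Wu, W. B. Haskell, W. Huang, and H. Xu. Robust data-driven quasiconcave optimization. arXiv:2508.19787, 2025.

## A Results used in the proofs

Dimensions are fixed in Facts A.1–A.5.

**Fact A.1** (Megiddo, 1984). An LP with $m$ constraints can be solved in time $O(m)$.

**Fact A.2** (Clarkson, 1987; Chazelle, 1993). An arrangement of $m$ hyperplanes in $\mathbb R^d$ has $O(m^d)$ faces. In time $O(m^{d+2})$ one can list their sign vectors and build a structure that finds the face containing a query point in time $O(\log(2m))$.

**Fact A.3** (Haussler and Welzl, 1987). Let $0<\rho\le1/2$. From a finite family of halfspaces, draw a uniform sample of a suitable size $O(\rho^{-1}\log\rho^{-1})$, with replacement. Each of the following holds with probability at least $1/2$:

- every point that satisfies the sample violates at most a fraction $\rho$ of the family;
- every simplex crossed by no sampled halfspace is crossed by at most a fraction $\rho$ of the family.

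This is the ε-net theorem. Both range spaces have bounded VC dimension, since they induce $O(m^{d(d+1)})$ subsets on any $m$ halfspaces.

**Fact A.4** (Agarwal et al., 2013, Theorem 1.4; Matoušek and Patáková, 2015, Theorem 1.2). Consider ranges in $\mathbb R^D$ defined by a bounded number of polynomial inequalities of bounded degree. Any $m$ points can be preprocessed in time $O(m^{1+\delta})$ so that a range query takes time $O(m^{1-1/D}\log^{O(1)}(2m))$.

The structure is a partition tree. A query expresses its answer as a disjoint union of node subsets and single points, whose number is bounded by the query time. If the points are numbered in depth-first order, the answer is therefore a list of that many intervals.

**Fact A.5** (Agarwal and Matoušek, 1995). Let $d\ge2$ and $h=\lfloor d/2\rfloor$. A set of at most $m$ points in $\mathbb R^d$ can be maintained under insertions and deletions in amortized time $Q=O(m^{1-2/(h+1)+\delta})$. The points in a closed query halfspace can be reported in time $O(Q+\text{output size})$. This is their trade-off with space parameter $m^{2h/(h+1)}$. For $d=2$, embed the points in $\mathbb R^3$.

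**Fact A.6** (Grünbaum, 1960). A closed halfspace whose interior does not contain the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Fact A.7** (Chen, 2018, Theorem 1.16). Under SETH, there is a constant $c$ such that bichromatic Euclidean closest pair on $m$ points in dimension $c^{\log^*m}$, with $O(\log m)$-bit entries, requires time $m^{2-o(1)}$.

## B Proof of Proposition 2.3 (correctness of sweeps)

By (1), each $g_j$ is concave, non-decreasing and 1-Lipschitz. Also $g_j\le g_{j+1}$ and $g_j(\theta_{i_j})\ge u_j$. The rules have two consequences for $j<J$.

(a) Either $(i_{j+1},i_k)\in\mathcal E$ for some $k\le j$, or $g_j(\theta_{i_{j+1}})\ge u_{j+1}-\eta$. Indeed, while a prospect is ready, the level stays fixed and $g$ cannot decrease.

(b) If $u_{j+1}<u_j$, then $g_j(\theta_{i_m})\le u_{j+1}$ and $(i_m,i_k)\notin\mathcal E$ whenever $k\le j<m$. This follows from (R1) and from (R3), applied to the last lowering before settlement $j+1$.

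*Membership in the ambiguity set.* The function $\hat\psi$ is non-decreasing, 1-Lipschitz and non-positive. For $t\le0$, put $\kappa(t)=\max\{j:u_j\ge t\}$. Then $\{\hat\psi\ge t\}=\{g_{\kappa(t)}\ge t\}$ is convex, so $\hat\psi$ is quasi-concave.

We have $\hat\psi(\theta_{i_m})\ge u_m$ for every $m$. Suppose that $t:=\hat\psi(\theta_{i_m})>u_m$, and put $j=\kappa(t)$. Then $j<m$, $u_{j+1}<t\le u_j$, and $g_j(\theta_{i_m})\ge t$. This contradicts (b). Hence $\hat\psi(\theta_{i_m})=u_m$, and in particular $\hat\psi(\theta_1)=0$.

If $(i_m,i_k)\in\mathcal E$ and $u_m<u_k$, then $j=\kappa(u_k)$ satisfies $k\le j<m$ and $u_{j+1}<u_j$. This also contradicts (b). Therefore $\hat\psi\in\mathcal R(\mathcal E)$ and $\psi\le\hat\psi$.

*The error bound.* Fix $\phi\in\mathcal R(\mathcal E)$. We claim that if $\phi(\theta_{i_k})\ge u_k-\xi$ for all $k\le j$, then
$$\phi(X)\ge\min\{u_j,g_j(X)\}-\xi\qquad\text{for all }X.\tag{3}$$
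Let $t=\min\{u_j,g_j(X)\}$. The minimax theorem applied to (1) gives a probability vector $(p_k)_{k\le j}$ with
$$X\ge\sum_{k\le j}p_k\big(\theta_{i_k}-(u_k-t)\mathbf 1\big).$$
Since $u_k\ge t$, Lipschitz continuity gives $\phi(\theta_{i_k}-(u_k-t)\mathbf 1)\ge t-\xi$. Quasi-concavity and monotonicity now give (3).

By induction, $\phi(\theta_{i_j})\ge u_j-(j-1)\eta$ for all $j$. The induction step uses the comparison in the first case of (a), and (3) in the second. Applying (3) once more gives $\phi\ge\hat\psi-(J-1)\eta$. Take the infimum over $\phi$. ∎

## C Proofs for Section 3 (exact evaluation)

### C.1 Proof of Lemma 3.2 (operations on blocks)

After each settlement, apply Fact A.2 to the block, complete or not, that received the new constraint. For each face, store the array of constraints violated on it. For each $(d+1)$-tuple of faces, store the array of constraints that have positive sign on one face of the tuple and negative sign on another. This takes time $O(b^{d(d+1)+1})$ per settlement.

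By locating a point, or the vertices of a simplex, we can now access in time $\tilde O(1)$ the array of constraints in a block that the point violates, or that cross the simplex.

*Part (i).* We use Clarkson's (1995) sampling method. Since $\Delta$ is $c$-clean, only the constraints after block $c$ matter. There are at most $m=(n-c+1)b$ of them. If $m<4$, solve the LP directly. Otherwise, order points lexicographically by $(\ell_i(z),z)$, so that minimizers are unique.

Start with an empty set $G$ and repeat the following round.

1. Draw a sample as in Fact A.3 with $\rho=m^{-1/2}$.
2. Find the minimizer $z$ over $\Delta$ subject to $G$ and the sample. If there is no feasible point, return $+\infty$.
3. Count the constraints violated by $z$. If there are none, return $\ell_i(z)$. If there are at most $\sqrt m$, add them to $G$.

With probability at least $1/2$, a round either returns or enlarges $G$.

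By Helly's theorem, some set $B$ of at most $d+1$ constraints has the same minimizer $z^*$ over $\Delta$ as the full problem, or is infeasible over $\Delta$ if the full problem is. Suppose that $z$ satisfies $B$. Then the full problem is feasible and $z$ is no smaller than $z^*$. Since $z$ solves a relaxation, $z=z^*$.

Each enlargement of $G$ therefore adds a new member of $B$. So $|G|=O(\sqrt m)$, and the expected number of rounds is $O(1)$. By Fact A.1, a round takes time $\tilde O(\sqrt m+n-c+1)$, which is $\tilde O((n-c+1)\sqrt b)$.

*Part (ii).* The arrays let us count the crossing constraints and sample uniformly from them in time $\tilde O(c'-c)$. If there are none, return $\Delta$ as the only piece.

Otherwise, draw a sample as in Fact A.3 with $\rho=1/2$. Cut $\Delta$ by the $O(1)$ sampled hyperplanes and triangulate the resulting polytopes. No sampled constraint crosses a piece. Count the crossings of each piece, and start again if any count exceeds half the count for $\Delta$. The expected number of attempts is at most two. ∎

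### C.2 Proof of Proposition 3.3 (following one prospect)

*Part (i).* Consider a call with initial simplex $\Delta_0$. We prove by induction on its dimension that $S_i\cap\Delta_0=\emptyset$ on return, and that two invariants hold throughout the call:
$$S_i\cap\Delta=S_i\cap\Delta_0,\qquad \Delta\text{ is }c\text{-clean}.$$
Both hold initially and persist when $S_i$ shrinks. Pieces and their facets lie in $\Delta$, so they are $c$-clean, and the recursive calls are legitimate.

After line 7, $S_i$ misses every facet of every piece, by induction and because $S_i$ only shrinks. Hence $S_i\cap\Delta$ lies in the union of the relative interiors of the pieces. These sets are disjoint and open in the affine hull of $\Delta$. Since $S_i\cap\Delta$ is convex, it is empty or lies in one of them. So line 8 either returns correctly or preserves both invariants.

There is no pause between lines 8 and 10. At line 10, a relative interior point of $\Delta$ therefore satisfies every current constraint. Let $a(z)\ge0$ be a constraint in blocks $c+1,\dots,c'$. It does not cross $\Delta$, so $a\ge0$ on $\Delta$ or $a\le0$ on $\Delta$. In the second case, the affine function $a$ attains its maximum value zero at a relative interior point, so it vanishes on $\Delta$. Thus $\Delta$ is $c'$-clean.

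An exit at line 1 is correct by the first invariant, which completes the induction. The top-level simplices cover $Z$, so $S_i=\emptyset$ when the process ends. A witness is posted only when $c=n$, so it is $n$-clean.

*Part (ii).* Give weight $n-c+1$ to each key evaluation, split, crossing test and pause. Here $c$ is the current value in the call that performs the operation.

Consider a call on a $k$-dimensional simplex that starts with $c=c_0$. Let $n'$ be the value of $n$ when it returns or is discarded. We claim that its total weight, including recursive calls, is
$$O\big((n'-c_0+1)\log^{k+1}J\big).\tag{4}$$

Call an execution of lines 4–10, finished or not, an *epoch*. Suppose that there are $m$ epochs, and that epoch $e\in\{0,\dots,m-1\}$ has $c=c_e$ and $c'=c_{e+1}$. Then $c_0<\dots<c_m\le n'$. Put $c_{m+1}=n'$.

During epoch $e$ we have $n\le c_{e+2}$, because $c_{e+2}$ is the value of $n$ at the start of the next epoch or at the end of the call. Put $w_e=c_{e+2}-c_e+1$. Telescoping gives
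$$\sum_{e<m}w_e\le2(n'-c_0)+m\le3(n'-c_0).\tag{5}$$

Within an epoch, $c'$ is fixed, and each pass through lines 6–9 at least halves the number of crossing constraints in blocks $c+1,\dots,c'$. There are therefore $O(\log J)$ passes. Each pass performs $O(1)$ operations of weight at most $w_e$. If $k\ge1$, it also makes $O(1)$ recursive calls. These start with $c=c_e$ and end with $n\le c_{e+2}$, so each has weight $O(w_e\log^kJ)$ by induction on $k$. By (5), the epochs together obey (4).

After a pause at line 2, either the key is at least $t$ or $n$ has increased. The call then returns or begins an epoch. So it pauses at most $m+1$ times at its own line 2, each time with weight one. Each test at line 1 is followed by such a pause, by an epoch $e$, or by the return. Its weight is accordingly at most $1$, $w_e$ or $n'-c_0+1$. This proves (4).

A process makes $O(1)$ top-level calls, and $n'\le J/b$. Its total weight is thus $\tilde O(J/b)$ for every outcome of the random choices. This bounds the number of witnesses. By Lemma 3.2, each operation has conditional expected cost $\tilde O(\sqrt b)$ times its weight, given the past. The time bound follows. ∎

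### C.3 Proof of Lemma 3.4 (finding the largest keys)

*Encoding.* Represent the witness $\Delta$ of prospect $i$ by $d+1$ vertices (with repetitions if necessary), the vector $\theta_i$, and the number $i$. This is a point with $d(d+1)+d+1=D$ coordinates.

For a set $B$ of tail constraints, let $f^B$ be the minimum of $\ell_i$ over $\Delta$ subject to $B$. If $\Delta$ is $n$-clean, then
$$f_i(\Delta)=\max_{|B|\le d}f^B.\tag{6}$$
The inequality $\ge$ is clear. For the converse, the convex set $\{z\in\Delta:\ell_i(z)<f_i(\Delta)\}$ and the tail halfspaces have no common point. By Helly's theorem, some subfamily of at most $d+1$ of these sets has no common point. The tail halfspaces alone do intersect, at any point with $\beta$ large. So the subfamily consists of the first set and a set $B$ of at most $d$ constraints, and $f^B\ge f_i(\Delta)$.

Fix a threshold $(a,i_0)\in(\mathbb R\cup\{+\infty\})\times[J]$. The lexicographic condition $(f^B,i)\ge(a,i_0)$ is a first-order formula over the reals in the $D$ coordinates, with the threshold and the coefficients of $B$ as parameters. Up to these parameters, there are $O(1)$ such formulas, according to $|B|$ and whether $a$ is finite. By quantifier elimination, performed once for the given $d$, each defines a semialgebraic range of bounded complexity. By (6), the witnesses at or above the threshold are those in a union of $O(b^d)$ such ranges.

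*Updates.* We apply the logarithmic method of Bentley and Saxe (1980) to Fact A.4. Divide the postings so far into $O(\log J)$ consecutive groups according to the binary expansion of their number. When a group is formed, build a static structure on its witnesses that have not been withdrawn. There are at most $J$ of these, and they are distinct points. A group of $2^l$ postings costs $O(2^lJ^\delta)$, so the total cost is $\tilde O(VJ^\delta)$.

A withdrawal only marks a point. On the depth-first order of each structure, keep a balanced tree that counts the unmarked points in an interval and selects among them by rank, in time $O(\log J)$.

*Queries.* For a given threshold, query every structure with each of the $O(b^d)$ ranges. Sort and merge the resulting intervals, which removes repetitions. In time $\tilde O(b^dJ^{1-1/D})$, we obtain disjoint intervals whose unmarked points are exactly the posted witnesses at or above the threshold.

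By taking differences of such lists, we can count the witnesses between two thresholds and sample uniformly from them within the same time. Randomized binary search now finds the $q$th largest witness. Each step draws a remaining candidate, computes its key by Lemma 3.2(i), and counts the witnesses above it. The expected number of steps is $O(\log J)$. Listing the $q$ largest takes a further $\tilde O(q)$ time. If fewer than $q$ witnesses are posted, we list them all. ∎

### C.4 Proof of Theorem 3.1 (exact sweep)

*Correctness.* By Proposition 3.3(i), a process declares $i$ ready only when $g(\theta_i)\ge t$. When the level is lowered to $a$, every active prospect has a witness with $g(\theta_i)\le f_i(\Delta)\le a$. Thus (R2) and (R3) hold with $\eta=0$.

After $t:=\min\{t,a\}$, the selected witness has key at least $t$, so its process may be resumed. Each iteration settles a prospect or withdraws a witness. By Proposition 3.3(ii), there are $V=\tilde O(J^2/b)$ postings in total, so the algorithm terminates. By Proposition 2.3, its output is $v^*$.

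*Finding the largest key.* Put $q=\lceil J/b\rceil$. Keys do not change between settlements, so we use a heap that is discarded at each settlement.

If the largest key is needed and the heap is empty, refill it with the $q$ largest witnesses and compute their keys. Record the smallest of them as a threshold, or use the threshold $-\infty$ if fewer than $q$ exist. Until the next refill or settlement, insert each new witness that is at or above the threshold, and delete withdrawn ones. The heap then contains exactly the posted witnesses at or above the threshold. Whenever it is nonempty, its maximum is the overall maximum.

Between two refills with no intervening settlement, at least $q$ witnesses are withdrawn. So there are at most $J+V/q=\tilde O(J)$ refills. By Lemmas 3.2 and 3.4, each takes time $\tilde O(b^dJ^{1-1/D}+q\sqrt b)$.

*Total time.* Rule (R1) costs $O(J)$ with adjacency lists. The block tables, processes, updates and refills together cost
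$$\tilde O\Big(Jb^{d(d+1)+1}+\frac{J^2}{\sqrt b}+\frac{J^{2+\delta}}{b}+b^dJ^{2-1/D}\Big).$$
Choose $b=\lceil J^{2\gamma_d}\rceil$ and $\delta=\gamma_d$. Since $(2d+1)\gamma_d=1/D$, each of the last three terms is $O(J^{2-\gamma_d})$. Since $d(d+1)+1\le D$, the first has exponent at most $1+2/(2d+1)\le5/3<2-\gamma_d$. ∎

## D Proof of Theorem 4.1 (approximate sweep)

*Correctness.* Put $S_i^\eta=\{z\in H:\ell_i(z)\le t-\eta\}$. This set only shrinks, and every cutting halfspace contains it. Hence $S_i^\eta\subset P_i$ at all times.

Suppose that $g(\theta_i)\le t-2\eta$, and let $z^*\in H$ attain $g(\theta_i)$. The set $Z'=\Lambda\times[R,2R]$ lies in $H$, and $\ell_i\le3R$ on it. Also $g(\theta_i)\ge-R$. With $\alpha=\eta/(4R)$, every point $z$ of $(1-\alpha)z^*+\alpha Z'$ therefore lies in $H$ and satisfies
$$\ell_i(z)\le g(\theta_i)+4R\alpha\le t-\eta .$$
It follows that $\operatorname{vol}P_i\ge\frac12\alpha^d\operatorname{vol}Z$.

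By Fact A.6 and the choice of $M$, this inequality fails whenever a cut makes $i$ ready. So (R2) holds with tolerance $2\eta$.

When the level moves to $t'$, all witnesses are valid, and $g(\theta_i)\le\ell_i(z_i)\le t'$ for every active $i$. Also $t'\le t-\eta$, because $t$ is a multiple of $\eta$. So (R3) holds. The maximizing witness then has $\ell_i(z_i)>t'-\eta$, so each lowering is followed by a cut. There are at most $JM$ cuts, and the algorithm terminates. Proposition 2.3 bounds the error by $2\eta(J-1)<\varepsilon$.

*Running time.* Each $P_i$ has $O(M)$ facets, so triangulation gives its volume and centroid in time $M^{O(1)}$. A heap on the numbers $\ell_i(z_i)$ finds their maximum and detects violations of $\ell_i(z_i)\le t-\eta$. Rounding the level takes $O(M)$ steps of binary search. Let $Q$ be the bound in Fact A.5 for $m=J$. Constraint violations are found in two ways.

*A new constraint.* Keep the witnesses in the structure of Fact A.5. One halfspace query reports those that do not satisfy the new constraint strictly. Each is cut before the next settlement, so the total output size is at most $JM$.

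*A new witness.* Represent the constraint $\ell_\theta\ge u$ by the point
$$x=(\theta^{(1)}-\theta^{(d)},\dots,\theta^{(d-1)}-\theta^{(d)},\ \theta^{(d)}-u),$$
where superscripts denote coordinates. Then
$$\ell_\theta(s,\beta)-u=\beta+\langle(s_1,\dots,s_{d-1},1),x\rangle .$$
We must therefore find one stored point in a closed halfspace, or certify that there is none. Keep a reporting structure for each dyadic interval of constraint indices. To test emptiness, interrupt a query once it exceeds the time bound for an empty answer. Descending through the dyadic intervals then finds a point in time $O(Q\log J)$. Inserting a constraint has the same amortized cost.

The total time is $O(JM(Q\log J+M^{O(1)}))$. Applying Fact A.5 with $\delta/2$ absorbs the powers of $\log J$ and gives the stated bound. ∎

## E Proof of Corollary 5.1 (law invariance)

We use the augmentation of Wu et al. (2022, Section 4). Include every $\sigma(\theta_i)$ as a prospect, and compare it with $\theta_i$ in both directions. The new instance has $T!\,J=O(J)$ prospects and $O(J)$ comparisons. Let $\mathcal R'\subset\mathcal R(\mathcal E)$ be its ambiguity set and $\psi'$ its RCF.

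Every law invariant member of $\mathcal R(\mathcal E)$ lies in $\mathcal R'$, so $\psi'\le\psi_L$. Each $\phi\in\mathcal R'$ is constant on the orbit of every $\theta_i$. Hence $\phi\mapsto\phi\circ\sigma$ maps $\mathcal R'$ onto itself, and $\psi'$ is law invariant. Proposition 2.3, applied to an exact sweep, gives $\psi'\in\mathcal R'$, so $\psi_L\le\psi'$. Now apply Theorems 3.1 and 4.1 to the new instance. ∎

## F Proofs for Section 6 (dependence on the dimension)

### F.1 Proof of Theorem 6.1 (reduction from closest pair)

Unmarked norms are Euclidean, and $e_1,\dots,e_k$ are the unit vectors. Put $\mu=2kU$ and $\lambda=1/(\mu+1)$. For $x,y\in\mathbb R^k$ and $h\in\mathbb R$, define
$$\Gamma(x,h)=h\mathbf 1-\mu(x,0)\in\mathbb R^{k+1},\qquad \tau_y(x)=2\langle y,x\rangle-\|y\|^2=\|x\|^2-\|x-y\|^2 .$$
The map $\Gamma$ is linear, and $\tau_y$ is affine. The *top* prospects are:

- $\Gamma(a,\|a\|^2-r-\tfrac12)$ for $a\in\mathcal A$;
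- $\Gamma(x,\tau_y(x))$ for $y\in\mathcal B$ and $x=y\pm e_l/2$, $l\in[k]$.

The other prospects are $X_y=\Gamma(y,\|y\|^2-\lambda/2)$ for $y\in\mathcal B$. Choose any top prospect as $\theta_1$. The comparisons say that every top prospect is weakly preferred to $\theta_1$, and that $\theta_1$ is weakly preferred to every $X_y$. The bounds on size, bit length and construction time are immediate.

*Suppose that $\|a-y\|^2\le r$ for some $a\in\mathcal A$.* Put $x=y+(y-a)/\mu$. Then $y=(1-\lambda)x+\lambda a$ and $\|x-y\|_1\le1/2$. So $\Gamma(x,\tau_y(x))$ is a convex combination of top prospects. Mixing it with the top prospect of $a$, with weights $1-\lambda$ and $\lambda$, gives $\Gamma(y,h)$, where
$$h=\tau_y(y)+\lambda\big(\|a-y\|^2-r-\tfrac12\big)\le\|y\|^2-\lambda/2 .$$
Thus $X_y$ dominates a convex combination of top prospects, and every admissible $\phi$ has $\phi(X_y)\ge0$. The zero function is admissible, so $\psi(X_y)=0$.

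*Suppose that $\|a-y\|^2\ge r+1$ for all $a\in\mathcal A$.* Define $s\in\Lambda$ by $s_l=2y_l/\mu$ for $l\le k$ and $s_{k+1}=1-\sum_{l\le k}s_l$. The function
$$\phi(X)=\min\{0,\langle s,X\rangle+\|y\|^2\}$$
is non-decreasing, concave and 1-Lipschitz for $\|\cdot\|_\infty$. It satisfies $\phi(\Gamma(x,h))=\min\{0,h-\tau_y(x)\}$.

For a top prospect of the first kind, $h-\tau_y(a)=\|a-y\|^2-r-\frac12>0$. For one of the second kind, $h-\tau_y(x)=\|x-y\|^2-\frac14\ge0$, because $x$ has a half-integer coordinate and $y$ is integral. So $\phi$ vanishes on all top prospects. It is also non-positive, and hence admissible. Finally,
$$\psi(X_y)\le\phi(X_y)=-\lambda/2=-1/(4kU+2).\qquad∎$$

### F.2 Proof of Corollary 6.2 (conditional lower bound)

Take an instance from Fact A.7. After scaling and translation, its points lie in $\{0,\dots,U\}^k$, with $U=m^{O(1)}$ and $k=2^{O(\log^*m)}$.

Accuracy $\varepsilon=\lambda/8$ distinguishes the two cases of Theorem 6.1. Binary search on $r$ therefore finds the least squared distance, and a point of $\mathcal B$ that attains it, from $O(\log m)$ value problems. A scan of $\mathcal A$ then gives a closest pair.

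Each value problem has $J=m^{1+o(1)}$ and $L+\log(J/\varepsilon)=O(\log m)$. Since $(O(\log m))^{p(k+1)}=m^{o(1)}$, the supposed algorithm would solve closest pair in time $m^{2-\delta+o(1)}+m^{1+o(1)}$. This contradicts Fact A.7. ∎
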